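# Near-Optimal Circulant Preconditioners for Toeplitz Least Squares Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study circulant preconditioners for $\min\|b-Tx\|_2$, where $T$ is an $m$-by-$n$ complex matrix of rank $n$ made of a fixed number of Toeplitz row blocks. R. Chan, Nagy and Plemmons proved that their preconditioner clusters the singular values around 1 when the blocks have continuous generating functions, one of which has no zeros. We give a randomized construction of a circulant that competes with every other circulant, on every such $T$. It uses only the entries of $T$ and takes $O(m\log n)$ operations.

Let $1/n\le\epsilon\le1/100$. Suppose that some circulant leaves at most $M\le\epsilon n^{1/3}$ squared singular values outside $[1-\epsilon,1+\epsilon]$. Then, with probability at least $1-n^{-2}$, ours leaves at most $51M$ outside $[1-18\epsilon,1+18\epsilon]$. The construction is not told $\epsilon$ or $M$, and it needs neither a generating function nor a bound on the condition number. The restriction on $M$ can be dropped at a cost of $O(m\log n+n\log^5n)$ operations.

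It follows that a sequence of problems that can be clustered by any circulants at all is almost surely clustered by ours. If also $\kappa(T)=O(n^\alpha)$, the conjugate gradient method reaches a fixed tolerance in $O(\alpha\log n+1)$ steps. Operation counts refer to exact arithmetic.

**Key Words.** Least squares, Toeplitz matrix, circulant preconditioner, clustered spectrum, Schur complement, randomized algorithm.

**AMS(MOS) Subject Classifications.** 65F08, 65F10, 65F20, 15B05

## 1 Introduction

A least squares problem

$$\min\|b-Tx\|_2 \tag{1}$$

can be solved by the preconditioned conjugate gradient (PCG) method using only products with $T$, $T^*$, and the inverses of a preconditioner $C$ and of $C^*$. We take $T$ to be an $m$-by-$n$ matrix of rank $n$ of the form

$$T=\begin{bmatrix}T_1\\ \vdots\\ T_k\end{bmatrix}, \tag{2}$$

where each $T_j$ is an $m_j$-by-$n$ Toeplitz matrix. The heights $m_j$ are arbitrary, so a rectangular Toeplitz matrix counts as one block. If $C$ is circulant and $k$ is fixed, an iteration takes $O(m\log n)$ operations by the Fast Fourier Transform (FFT).

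The number of iterations is governed by the squared singular values of $TC^{-1}$, that is, by the eigenvalues of $(C^*C)^{-1}T^*T$. Let $\nu(C,\epsilon)$ be the number of these eigenvalues outside $[1-\epsilon,1+\epsilon]$. We call them *outliers*. A sequence of preconditioned problems is *clustered* if, for every $\epsilon>0$, the number $\nu(C,\epsilon)$ stays bounded as $n\to\infty$.

Circulant preconditioning goes back to Strang [21], and its first convergence analysis to R. Chan and Strang [6]. For problem (1), R. Chan, Nagy and Plemmons [3] chose $C^*C=\sum_jC_j^*C_j$, where $C_j$ is T. Chan's approximation [8] of the square block $T_j$. Their main theorem [3, Theorem 1] states that the problems are clustered if the blocks are generated by continuous $2\pi$-periodic functions and one of these functions has no zeros. A second preconditioner, based on the displacement structure of $T^*T$, is analyzed for continuous zero-free functions in [4].

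Outside this class the right circulant depends on the problem. T. Chan's choice can fail to cluster in the presence of jumps [24] or zeros (see §6). Potts and Steidl [19] and R. Chan, Potts and Steidl [5] obtain clusters in the presence of zeros by sampling the generating function, which must then be known. R. Chan, Yip and Ng [7] use only the entries, and bound all but a few eigenvalues for Hermitian problems with a zero of even order. The optimal circulants of [8], [23] and [9] minimize matrix norms, which do not count outliers.

The closest work is that of Oseledets and Tyrtyshnikov [17], continued by Tudisco, Di Fiore and Tyrtyshnikov [22]. They propose to split a Toeplitz matrix into a circulant, a matrix of small norm, and a matrix of least possible rank. They estimate this rank for several classes of generating functions, and seek the splitting by cross approximation in the Fourier basis. We know of no earlier construction whose outlier count is guaranteed, on arbitrary input, to be comparable with the minimum

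$$\nu_*(\epsilon)=\min\{\nu(C,\epsilon):\ C\text{ a nonsingular circulant}\}.$$

Our aim is to give one. For fixed $k$, we compute in $O(m\log n)$ operations a random circulant $\hat C$ such that

$$\nu(\hat C,18\epsilon)\le51\,\nu_*(\epsilon) \tag{3}$$

with probability at least $1-n^{-2}$, provided $1/n\le\epsilon\le1/100$ and $\nu_*(\epsilon)\le\epsilon n^{1/3}$. A slower variant needs no restriction on $\nu_*(\epsilon)$. Thus the hypotheses of [3, Theorem 1] are replaced by the weakest hypothesis possible, namely that some circulants produce a cluster. Every clustering theorem for circulants in this setting transfers almost surely to $\hat C$, even if its own preconditioner needs information that is unavailable.

In the Fourier basis, the task is to find a diagonal matrix close to a given positive definite matrix, apart from a perturbation of unknown rank and size. Exact diagonal plus low rank decompositions are studied in [20], diagonal rescaling in the presence of latent factors in [14], and near-optimal preconditioners for the condition number in [13]. We borrow three ideas.

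- Recovering a diagonal entry from two disjoint index sets is classical in factor analysis [1, 15], and it also underlies [17]. We use a regularized form that is invariant under diagonal scaling.
- Lemma 4 is the exchange argument of Cohen et al. [10].
- Lemma 1 combines the Cauchy-like transformation of [12] with the divide and conquer method of [2, 16]. For the case of coinciding nodes, see [18].

The paper is organized as follows. We construct $\hat C$ and count the operations in §2, and prove (3) in §3. The convergence rate is derived in §4. In §5 we apply the result to generating functions with zeros and to regularized problems. Examples and closing remarks are in §6.

## 2 Construction of the Circulant Preconditioner

We charge unit cost for an exact arithmetic operation, square root, comparison or random index, and we take the roots of unity as given. Indices run from $0$ to $n-1$, and $n\ge100$. Put

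$$\omega=e^{2\pi\sqrt{-1}/n},\qquad F=(\omega^{ij}/\sqrt n),\qquad \Omega={\rm diag}(\omega^j),\qquad B=FT^*TF^*.$$

The matrices $C^*C$, with $C$ a nonsingular circulant, are exactly the matrices $F^*DF$ with $D$ positive diagonal. The eigenvalues of $(C^*C)^{-1}T^*T$ are those of $D^{-1}B$. We shall compute positive numbers $\hat d_j$ and set

$$\hat C=F^*{\rm diag}(\hat d_j^{1/2})F. \tag{4}$$

For an index set $S$, let $\mathbb C^S$ be the space of vectors supported in $S$. A colon in a subscript stands for all indices. For a Hermitian positive definite $X$, write $\|x\|_X^2=x^*Xx$ and

$$X/S=X-X_{:S}X_{SS}^{-1}X_{S:}.$$

This is the Schur complement bordered by zeros, and

$$x^*(X/S)x=\min_{z\in\mathbb C^S}\|x-z\|_X^2. \tag{5}$$

We first recall how to compute with these matrices. Let $X$ be indexed by a set $J$ of $s$ indices, and restrict $\Omega$ to $J$. A *representation of length $d$* of $X$ consists of its diagonal and two $s$-by-$d$ matrices $G,H$ with $\Omega X-X\Omega=GH^*$. If $g_i,h_i$ are the rows of $G,H$, then

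$$X_{ij}=\frac{g_ih_j^*}{\omega^i-\omega^j},\qquad i\ne j. \tag{6}$$

**Lemma 1** *Let $X$ and $Y$ have representations of length $d$.*

*(a) A product of $X$ or $X^*$ with a vector takes $O(d\min\{s\log^2n,\ n\log n\})$ operations.*

*(b) Representations of length at most $2d$ of $X+Y$, of $XY$, and of any submatrix of $X$ bordered by zeros take $O(d^2s\log^2n)$ operations.*

*(c) If $X$ is Hermitian positive definite and a representation of $X_{SS}^{-1}$ of length $d$ is known, then one of $X/S$ of length $d$ takes $O(d)$ products of the kind in (a).*

*(d) If $X$ is Hermitian positive definite, a representation of $X^{-1}$ of length $d$ takes $O(d^2s\log^3n)$ operations.*

**Proof:** By (6), multiplication by the off-diagonal part of $X$ or $X^*$ reduces to $d$ evaluations of sums

$$\sum_{j\in J,\ j\ne i}\frac{v_j}{\omega^i-\omega^j},\qquad i\in J.$$

For any $s$ distinct nodes, such sums take $O(s\log^2s)$ operations [11]. They also take $O(n\log n)$ operations, since on the full index set their matrix is a circulant times a diagonal matrix. This proves (a).

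Let $\mathbf 1$ be the vector of ones. The diagonal of a matrix is its product with $\mathbf 1$, minus the product of its off-diagonal part with $\mathbf 1$. Hence in each remaining case it suffices to find $G$, $H$ and the product with $\mathbf 1$.

Part (b) follows because coordinate projections commute with $\Omega$, and

$$\Omega XY-XY\Omega=(\Omega X-X\Omega)Y+X(\Omega Y-Y\Omega).$$

For (c), let $E=I-X_{:S}X_{SS}^{-1}I_{S:}$. Then $X/S=EX=XE^*$, and $E$ fixes every vector that vanishes on $S$. Therefore

$$\Omega(X/S)-(X/S)\Omega=(EG)(EH)^*.$$

For (d), note that $\Omega X^{-1}-X^{-1}\Omega=-(X^{-1}G)(X^{-1}H)^*$. Let $S$ be half of $J$. Invert $X_{SS}$ recursively, apply (c), and invert the Schur complement $K$ recursively. With both inverses bordered by zeros, $X^{-1}=X_{SS}^{-1}+E^*K^{-1}E$. Applying this to $G$, $H$ and $\mathbf 1$ takes $O(d^2s\log^2n)$ operations. The recursion has $O(\log n)$ levels. $\Box$

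Our first algorithm estimates each diagonal entry from two disjoint random sets. It applies to $B$ or to a principal submatrix of $B$.

**Algorithm 1.** *The input is $B_{JJ}$, written $B$ below. Let $t$ be the least odd integer with $t\ge32\ln n$. Perform $t$ independent trials of steps 1–3, and let $\hat d_j$ be the median of the $t$ values obtained for $j\in J$.*

1. Give each index of $J$ an independent, uniformly random color in $\mathbb Z/3\mathbb Z$.

2. For $j$ of color $c$, let $S$ and $S'$ be the classes of colors $c+1$ and $c+2$. Put $K=B/S'$ and $\delta_j=K_{jj}$. For $\beta=1,4,4^2,\dots,4^{\lceil\log_2n\rceil}$, compute
$$\phi_j(\beta)=\min_{x\in e_j+\mathbb C^S}x^*\big[B+\beta(B-K)\big]x. \tag{7}$$

3. Take the largest $\beta$ with $\phi_j(\beta)\le9\delta_j$, and let $x$ be the minimizer in (7). The value for $j$ is the point of $[\delta_j/3,3\delta_j]$ nearest to ${\rm Re}\,(e_j^*Kx)$. If there is no such $\beta$, the value is $\delta_j$.

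The second algorithm settles most indices cheaply and passes only the others to Algorithm 1. Fix an absolute constant $n_0$ such that

$$640\,n^{13/15}\ln^8n\le n/\ln^4n\qquad\text{for all }n\ge n_0. \tag{8}$$

**Algorithm 2.** *If $n<n_0$, apply Algorithm 1 to $B$. Otherwise put $r=\lceil n/\ln^4n\rceil$ and proceed as follows.*

1. Draw 30 independent, uniformly random sets $S$ of $r$ indices. For each set, compute $K=B/S$ and, for $j\notin S$, the numbers $\delta_j=K_{jj}$ and the *scores*
$$\rho_j=\sum_{i\notin S,\ i\ne j}\frac{|K_{ji}|^2}{\delta_j\delta_i}. \tag{9}$$

2. Keep the set $S$ whose $(r+1)$st largest score is smallest. Let $J$ consist of $S$ and the $r$ indices with the largest scores. Break ties by index.

3. Put $\hat d_j=\delta_j$ for $j\notin J$. Obtain $\hat d_j$ for $j\in J$ by applying Algorithm 1 to $B_{JJ}$.

**Lemma 2** *Starting from the entries of $T$, Algorithm 1 applied to the whole of $B$ takes $O(m\log n+k^2n\log^5n)$ operations. Algorithm 2 takes $O(m\log n+k^2n\log n)$ operations. The implied constants are absolute.*

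**Proof:** Let $Z_p$ be the cyclic down shift of order $p$, so that $FZ_nF^*=\Omega$. We have

$$Z_nT^*T-T^*TZ_n=\sum_{j=1}^k\Big[(Z_nT_j^*-T_j^*Z_{m_j})T_j+T_j^*(Z_{m_j}T_j-T_jZ_n)\Big].$$

Each matrix in parentheses vanishes outside its first row and last column. Thus a representation of $B$ of length $4k$ is found in $O((m+kn)\log n)$ operations.

Consider Algorithm 1 with $|J|=s$. Fix a trial, a color and $\beta$, and put $X=B+\beta(B-K)$. For every $j$ of that color,

$$\phi_j(\beta)=(X/S)_{jj},\qquad e_j^*Kx=\big(K-K_{:S}X_{SS}^{-1}X_{S:}\big)_{jj}.$$

By Lemma 1, these diagonals take $O(k^2s\log^3n)$ operations. There are $O(\log^2n)$ choices of trial, color and $\beta$, so the total is $O(k^2s\log^5n)$.

In Algorithm 2, each $K$ takes $O(k^2r\log^3n+k^2n\log n)$ operations. If $g_j,h_j$ are the rows in its representation, then

$$\rho_j=\frac1{\delta_j}\,g_j\Big(\sum_{i\notin S,\ i\ne j}\frac{h_i^*h_i}{\delta_i|\omega^j-\omega^i|^2}\Big)g_j^*.$$

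All scores therefore follow from $O(k^2)$ cyclic convolutions. Step 3 has $s=2r$ and takes $O(k^2n\log n)$ operations. For $n<n_0$, the factor $\log^4n$ is bounded by an absolute constant. $\Box$

## 3 Spectrum of $T\hat C^{-1}$

Fix $\epsilon$ with $1/n\le\epsilon\le1/100$, and let $D={\rm diag}(d_j)$ correspond to a circulant that attains $M=\nu_*(\epsilon)$. Replacing $B$ by $D^{-1/2}BD^{-1/2}$ changes no score and no decision in either algorithm, and it divides each $\hat d_j$ by $d_j$. For the analysis we may therefore assume that $D=I$.

Then $B$ has $M_+$ eigenvalues above $1+\epsilon$ and $M_-$ below $1-\epsilon$, with $M_++M_-=M$. We must show that nearly all $\hat d_j$ are close to 1.

**Lemma 3** *Every principal submatrix of $B$, and every principal submatrix of a Schur complement of $B$, has at most $M_+$ eigenvalues above $1+\epsilon$ and at most $M_-$ below $1-\epsilon$. Here the Schur complement is taken without its zero border.*

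**Proof:** Apply Cauchy interlacing to $B$ and to $B^{-1}$. The inverse of a Schur complement is a principal submatrix of $B^{-1}$. $\Box$

In Lemmas 4–6, $B$ may also stand for a principal submatrix $B_{JJ}$, which has at most $M$ outliers by Lemma 3. Let $\mathcal G$ be the span of the eigenvectors of $B$ with eigenvalues in $[1-\epsilon,1+\epsilon]$. Its codimension is at most $M$. For $u\in\mathcal G$ and *every* vector $z$,

$$\|u\|_B^2\le1.01\|u\|_2^2,\qquad |z^*(B-I)u|\le\eta\|z\|_B\|u\|_2,\qquad \eta=\frac{\epsilon}{\sqrt{1-\epsilon}}. \tag{10}$$

The second inequality holds because $\|B^{-1/2}(B-I)u\|_2\le\eta\|u\|_2$.

For $j\notin S$, let $\Pi$ be the orthogonal projector onto $\mathcal G\cap\mathbb C^{S\cup\{j\}}$, and define $w_j(S)=1-\Pi_{jj}$. If $w_j(S)\le1/2$, the vector $u=\Pi e_j/\Pi_{jj}$ satisfies

$$u\in\mathcal G\cap(e_j+\mathbb C^S),\qquad \|u\|_2^2\le2,\qquad \|u-e_j\|_2^2=\frac{w_j(S)}{1-w_j(S)}\le2w_j(S). \tag{11}$$

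**Lemma 4** *(a) If $S$ is a uniformly random set of $r$ indices, then $\mathbb E\sum_{j\notin S}w_j(S)\le Mn/r$.*

*(b) If $S_j$ contains each index other than $j$ independently with probability $1/3$, then $\sum_j\mathbb E\,w_j(S_j)\le3M$.*

**Proof:** For any index set $R$,

$$\sum_{j\in R}w_j(R\setminus\{j\})=|R|-\dim(\mathcal G\cap\mathbb C^R)\le M. \tag{12}$$

In (a), choose $j$ uniformly outside $S$. Then $R=S\cup\{j\}$ is a uniform set of size $r+1$, and $j$ is uniform in $R$. Hence $\mathbb E\,w_j(S)\le M/(r+1)$, and there are at most $n$ choices of $j$.

For (b), take expectations in (12) when $R$ contains each index independently with probability $1/3$. The left side becomes $\frac13\sum_j\mathbb E\,w_j(S_j)$. $\Box$

The next lemma is the main step. Its error bound does not depend on the size of the outliers.

**Lemma 5** *If $w_j(S)\le1/2$ and $w_j(S')\le1/2$ in a trial of Algorithm 1, then the value obtained for $j$ lies in $[1-14\epsilon,1+14\epsilon]$.*

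**Proof:** Take $u\in e_j+\mathbb C^S$ and $v\in e_j+\mathbb C^{S'}$ as in (11). Their squared $B$-norms are at most $2.02$. Let $Q$ be the $B$-orthogonal projector onto $\mathbb C^{S'}$, and put

$$y=(I-Q)e_j=(I-Q)v.$$

For every $x$ we have $e_j^*Kx=y^*Bx$ and $x^*(B-K)x=\|Qx\|_B^2$.

We first bound $\delta_j=\|y\|_B^2$. Clearly $\delta_j\le\|v\|_B^2\le2.02$. The supports of $y$ and $u$ meet only at $j$, so (10) gives

$$1=y^*u=y^*Bu-y^*(B-I)u\le\|y\|_B\big(\sqrt{2.02}+\sqrt2\,\eta\big).$$

Therefore

$$0.48\le\delta_j\le2.02. \tag{13}$$

Next we bound the selected $\beta$. The vectors $Qu$ and $u$ have disjoint supports, so

$$\|Qu\|_B^2=(Qu)^*Bu=(Qu)^*(B-I)u\le\sqrt2\,\eta\|Qu\|_B .$$

Thus $\|Qu\|_B^2\le2\eta^2\le2.03\epsilon^2$. Using $u$ in (7), we find that $\phi_j(\beta)\le4.05\le9\delta_j$ whenever $\beta\le\epsilon^{-2}$. Since $\epsilon\ge1/n$, the algorithm selects some $\beta>1/(4\epsilon^2)$. Its minimizer $x$ satisfies

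$$\|x\|_B^2+\beta\|Qx\|_B^2\le9\delta_j\le18.18. \tag{14}$$

Finally, $v^*x=1$ and $y=v-Qv$, so

$$e_j^*Kx-1=v^*(B-I)x-(Qv)^*B(Qx).$$

By (10), the modulus of this number is at most $\sqrt2\,\eta\|x\|_B+\sqrt{2.02}\,\|Qx\|_B$. The Cauchy–Schwarz inequality and (14) give

$$|e_j^*Kx-1|^2\le18.18\,(2\eta^2+2.02/\beta)\le18.18\cdot10.11\,\epsilon^2<(14\epsilon)^2.$$

By (13), the interval $[\delta_j/3,3\delta_j]$ contains $[0.86,1.14]$. Hence step 3 returns ${\rm Re}\,(e_j^*Kx)$ unchanged. $\Box$

**Lemma 6** *With probability at least $1-n^{-3}$, Algorithm 1 gives $|\hat d_j-1|\le14\epsilon$ for all but at most $48M$ indices $j\in J$.*

**Proof:** Let $\pi_j$ be the probability that the hypothesis of Lemma 5 fails for $j$ in one trial. Each of $S$ and $S'$ has the distribution of $S_j$ in Lemma 4(b). By Markov's inequality, $\pi_j\le4\,\mathbb E\,w_j(S_j)$, so $\sum_j\pi_j\le12M$. At most $48M$ indices therefore have $\pi_j>1/4$.

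For any other index, Hoeffding's inequality bounds the probability of failure in at least half of the trials by $e^{-t/8}\le n^{-4}$. If fewer than half fail, the median lies in the interval of Lemma 5. A union bound completes the proof. $\Box$

We turn to Algorithm 2, with $B$ again the full matrix. For a set $S$, let

$$\Gamma=\big(K_{ij}/\sqrt{\delta_i\delta_j}\big)_{i,j\notin S}.$$

This matrix is positive definite with unit diagonal, and $\rho_j=\|(\Gamma-I)e_j\|_2^2$. We show that few scores are large, and that a small score usually implies an accurate $\delta_j$.

**Lemma 7** *Let $\Lambda=\sum_{j\notin S}w_j(S)$. At most $160(\Lambda+M)^2/\epsilon^2$ scores exceed $9\epsilon^2$.*

**Proof:** Let $\mathcal E$ be the set of $j\notin S$ with $w_j(S)>1/2$ or $\delta_j<1/2$. Let $\mathcal R$ be the set of the other indices outside $S$.

By Lemma 3, the Schur complement is at least $(1-\epsilon)(I-\Pi_-)$, where $\Pi_-$ is an orthogonal projector of rank at most $M$. If $\delta_j<1/2$, then $(\Pi_-)_{jj}>1/3$. Therefore

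$$|\mathcal E|\le2\Lambda+3M. \tag{15}$$

For $j\in\mathcal R$, take $u_j$ as in (11), and let $W$ have the columns $u_j-e_j$. These columns are supported in $S$, and $\|W\|_F^2\le2\Lambda$. Put $K_0=K_{\mathcal R\mathcal R}$. For a vector $a$ indexed by $\mathcal R$, (5) gives

$$a^*K_0a\le\Big\|\sum_ja_ju_j\Big\|_B^2\le(1+\epsilon)\big(\|a\|_2^2+\|Wa\|_2^2\big). \tag{16}$$

Write $K_0-I=U+V$, where $V$ is obtained by clipping the eigenvalues of $K_0-I$ to $[-\epsilon,\epsilon]$. By (16), the positive eigenvalues of $U$ sum to at most $(1+\epsilon)\|W\|_F^2\le3\Lambda$. By Lemma 3, $U$ has at most $M$ negative eigenvalues, each of modulus less than 1. Thus

$$\|V\|_2\le\epsilon,\qquad\|U\|_F\le3\Lambda+M. \tag{17}$$

For $j\in\mathcal R$, put $b_j=\sum_{i\in\mathcal E}|\Gamma_{ji}|^2$. If $i\in\mathcal E$, positivity of $\Gamma$ gives $\Gamma_{\mathcal Ri}\Gamma_{i\mathcal R}\le\Gamma_{\mathcal R\mathcal R}$. Using (16),

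$$\sum_{j\in\mathcal R}|\Gamma_{ji}|^2\le\|\Gamma_{\mathcal R\mathcal R}\|_2\le2\|K_0\|_2\le3+5\Lambda .$$

Hence $\sum_jb_j\le(2\Lambda+3M)(3+5\Lambda)$.

For $j\in\mathcal R$ we now have

$$\rho_j\le4\big(\epsilon+\|Ue_j\|_2\big)^2+b_j.$$

This is at most $9\epsilon^2$ unless $\|Ue_j\|_2>\epsilon/4$ or $b_j>2\epsilon^2$. By (15) and (17), the number of scores above $9\epsilon^2$ is at most

$$2\Lambda+3M+\frac{16(3\Lambda+M)^2}{\epsilon^2}+\frac{(2\Lambda+3M)(3+5\Lambda)}{2\epsilon^2}.$$

If $M=0$, then $\Lambda=0$ and this is zero. If $M\ge1$, it is at most $(3+144+7.5)(\Lambda+M)^2/\epsilon^2$. $\Box$

**Lemma 8** *For any $S$, at most $2M$ indices $j\notin S$ satisfy both $\rho_j\le9\epsilon^2$ and $|\delta_j-1|>6\epsilon$.*

**Proof:** Let $R$ be the set of such indices with $\delta_j>1+6\epsilon$. By Lemma 3 and the minimax principle, at least $|R|-M_+$ eigenvalues of $\Gamma_{RR}$ are at most

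$$\frac{1+\epsilon}{1+6\epsilon}\le1-4.7\epsilon.$$

Hence

$$(|R|-M_+)(4.7\epsilon)^2\le\|\Gamma_{RR}-I\|_F^2\le9\epsilon^2|R|,$$

which gives $|R|\le2M_+$.

For the indices with $\delta_j<1-6\epsilon$, all but at most $M_-$ eigenvalues of the corresponding submatrix are at least $(1-\epsilon)/(1-6\epsilon)\ge1+5\epsilon$. The same argument bounds the number of these indices by $2M_-$. $\Box$

We can now prove the main result.

**Theorem 1** *Let $T$ be any matrix of the form (2) of rank $n\ge100$, and let $1/n\le\epsilon\le1/100$.*

*(a) Algorithm 1 computes a circulant $\hat C$ in $O(m\log n+k^2n\log^5n)$ operations. With probability at least $1-n^{-2}$, at most $51\,\nu_*(\epsilon)$ eigenvalues of*

$$(\hat C^*\hat C)^{-1}(T^*T)-I$$

*exceed $18\epsilon$ in modulus.*

*(b) Algorithm 2 computes a circulant $\hat C$ in $O(m\log n+k^2n\log n)$ operations. If $\nu_*(\epsilon)\le\epsilon n^{1/3}$, the same conclusion holds.*

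*Neither algorithm depends on $\epsilon$ or on $\nu_*(\epsilon)$.*

**Proof:** The operation counts are in Lemma 2. We claim that, with probability at least $1-2n^{-3}$,

$$|\hat d_j-1|\le14\epsilon\quad\text{for all but at most }50M\text{ indices}. \tag{18}$$

In case (a), and in case (b) with $n<n_0$, this follows from Lemma 6.

Consider case (b) with $n\ge n_0$. By Lemma 4(a) and Markov's inequality, each of the 30 sets satisfies $\Lambda\le Mn^{1/10}\ln^4n$ with probability at least $1-n^{-1/10}$. So at least one of them does, with probability at least $1-n^{-3}$. For that set, Lemma 7 and (8) bound the number of scores above $9\epsilon^2$ by

$$640\,(M/\epsilon)^2n^{1/5}\ln^8n\le640\,n^{13/15}\ln^8n\le r.$$

Its $(r+1)$st largest score is therefore at most $9\epsilon^2$, and so is that of the set which is kept. By Lemma 8, at most $2M$ indices outside $J$ are exceptional in (18). Conditionally on $J$, Lemma 6 gives at most $48M$ exceptional indices inside $J$, with probability at least $1-n^{-3}$. This proves the claim.

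Assume (18), and put $\hat D={\rm diag}(\hat d_j)$. Let $N_-$ and $N_+$ count the indices with $\hat d_j<1-14\epsilon$ and $\hat d_j>1+14\epsilon$, respectively. Consider the vectors that vanish at the first $N_-$ of these indices and lie in the spectral subspace of $B$ for $(0,1+\epsilon]$. They form a subspace of codimension at most $M_++N_-$, on which

$$\frac{x^*Bx}{x^*\hat Dx}\le\frac{1+\epsilon}{1-14\epsilon}\le1+18\epsilon.$$

Likewise, the quotient is at least $(1-\epsilon)/(1+14\epsilon)\ge1-18\epsilon$ on a subspace of codimension at most $M_-+N_+$. By the minimax principle,

$$\nu(\hat C,18\epsilon)\le M+N_-+N_+\le51M.\qquad\Box$$

**Corollary 1** *Consider a sequence of matrices of the form (2), with $k$ fixed and one matrix of rank $n$ for each large $n$. If some sequence of circulants makes the problems clustered, then with probability one so do the circulants of Algorithm 2.*

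**Proof:** Fix an integer $l\ge100$ and put $\epsilon=1/l$. Since $\nu_*(\epsilon)$ is bounded, Theorem 1(b) applies for all large $n$. The failure probabilities are summable. By the Borel–Cantelli lemma, almost surely (3) holds for all but finitely many $n$. Now intersect these events over $l$. $\Box$

## 4 Convergence Rate of the Method

To turn the cluster into an iteration count, we need a lower bound for the outliers. We return to the unscaled matrix $B$, and write $\kappa=\kappa_2(T)$.

By (5), every $\delta_j$ in either algorithm lies between $\lambda_{\min}(B)$ and $\lambda_{\max}(B)$. Step 3 of Algorithm 1 changes this range by at most a factor of 3. Hence, for every outcome of the random choices,

$$\frac1{3\kappa^2}\le\lambda_i\big((\hat C^*\hat C)^{-1}T^*T\big)\le3\kappa^2. \tag{19}$$

The rest is the standard polynomial argument, used in the same way in [3, §4].

**Theorem 2** *Let $0<\epsilon\le1/100$ and suppose that $\nu(\hat C,18\epsilon)\le N$. Let $x$ solve (1), and let $x^{(j)}$ be the PCG iterates with preconditioner $\hat C$. For $j\ge N$,*

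$$\|T(x-x^{(j)})\|_2\le(4\kappa^2)^N(18\epsilon)^{j-N}\,\|T(x-x^{(0)})\|_2 .$$

**Proof:** The error ratio is at most $\max_i|q(\lambda_i)|$ for any polynomial $q$ of degree at most $j$ with $q(0)=1$. Choose

$$q(\lambda)=(1-\lambda)^{j-N}\prod_{\lambda_i\ {\rm outlier}}(1-\lambda/\lambda_i).$$

This polynomial vanishes at the outliers. For $|\lambda-1|\le18\epsilon$, (19) bounds the modulus of each factor in the product by $\max\{1,1.18/\lambda_i\}\le4\kappa^2$. $\Box$

Take $\epsilon=1/100$ and $M=\nu_*(1/100)$. On the event of Theorem 1, a relative error $\tau$ is reached in

$$O\big(M\log(2\kappa)+\log(2/\tau)\big)$$

steps. If $k$, $M$ and $\tau$ are fixed and $\kappa=O(n^\alpha)$, this is $O(\alpha\log n+1)$ steps. With Algorithm 2, the total cost is then $O(\alpha m\log^2n+m\log n)$ operations, including the construction. These are the bounds of [3]. They now hold whenever some circulant has boundedly many outliers at radius $1/100$.

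## 5 Zeros and Regularized Least Squares

To apply Theorem 1 to a class of problems, it is enough to exhibit one good circulant. That circulant need not be computable from $T$. We illustrate this with generating functions that have common zeros, following the sampling idea of [19, 5].

A block is *generated* by $f_j$ if its $(i,l)$ entry is the Fourier coefficient of $f_j$ with index $i-l$. Suppose that $m_j\ge n$ and that $T_j$ is generated by

$$f_j=p\,h_j,\qquad j=1,\dots,k. \tag{20}$$

Here $p$ is a nonzero trigonometric polynomial, and the $h_j$ are continuous $2\pi$-periodic functions with no common zero. The zeros of $p$ may have any multiplicity. The hypotheses of [3, Theorem 1] fall under the case $p=1$.

We also allow a regularization block, and consider

$$\tilde T=\begin{bmatrix}T\\ \mu L\end{bmatrix},\qquad\mu\ge0,$$

where $L$ is the $n$-by-$n$ matrix generated by a trigonometric polynomial $g$.

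**Lemma 9** *For every $0<\epsilon\le1$, the number $\nu_*(\epsilon)$ for $\tilde T$ is bounded independently of $n$, of the heights $m_j$, and of $\mu$.*

**Proof:** Regard $f$ and $h$ as $\mathbb C^k$-valued functions, and put $c=\min|h|>0$. Choose a vector trigonometric polynomial $\tilde h$ with $\max|h-\tilde h|\le c\epsilon/5$. Let $q$ bound the degrees of $p$, $g$ and $\tilde h$.

Identify $x\in\mathbb C^n$ with $x(\theta)=\sum_lx_le^{\sqrt{-1}\,l\theta}$, and put $\theta_l=2\pi l/n$. Let $\mathcal V$ consist of the vectors whose first and last $2q$ entries vanish and which satisfy $x(\theta_l)=0$ whenever $p(\theta_l)=0$. Its codimension is at most $6q$.

Write $\|\cdot\|$ for the normalized $L^2$ norm and $\|\cdot\|_{(n)}$ for the root mean square over the $\theta_l$. These norms agree on polynomials with frequencies in $\{0,\dots,n-1\}$. For $x\in\mathcal V$, the functions $px$, $gx$ and $\tilde hpx$ are of this kind.

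The vector $T_jx$ lists the Fourier coefficients of $h_jpx$ with indices $0,\dots,m_j-1$. Therefore

$$\big|\,\|Tx\|_2-\|\tilde hpx\|\,\big|\le\frac{c\epsilon}5\|px\|,\qquad
\big|\,\|\tilde hpx\|_{(n)}-\|fx\|_{(n)}\big|\le\frac{c\epsilon}5\|px\|_{(n)}.$$

Since $c\|px\|_{(n)}\le\|fx\|_{(n)}$, we obtain

$$\big|\,\|Tx\|_2-\|fx\|_{(n)}\big|\le\frac{2\epsilon}5\|fx\|_{(n)}.$$

Also $\|Lx\|_2=\|gx\|_{(n)}$.

Let $C=F^*{\rm diag}(c_l)F$, where $c_l=1$ if $p(\theta_l)=0$, and otherwise

$$c_l=\big(|f(\theta_l)|^2+\mu^2|g(\theta_l)|^2\big)^{1/2}.$$

On $\mathcal V$, the quotient $\|\tilde Tx\|_2^2/\|Cx\|_2^2$ lies between $(1-2\epsilon/5)^2$ and $(1+2\epsilon/5)^2$, and hence in $[1-\epsilon,1+\epsilon]$. The minimax principle gives $\nu(C,\epsilon)\le12q$. $\Box$

The proof of Corollary 1 uses only the boundedness of $\nu_*(\epsilon)$, so we have the following.

**Corollary 2** *Assume (20), and let the heights $m_j\ge n$ and the parameter $\mu\ge0$ vary with $n$ in any way for which $\tilde T$ has rank $n$. Then Algorithm 2 almost surely makes these problems clustered. It uses no knowledge of the generating functions or of their zeros.*

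## 6 Examples and Concluding Remarks

**Example 1:** Let $T={\rm tridiag}(-1,2,-1)$, generated by $f(\theta)=2-2\cos\theta$. Let $C_f$ be the circulant with eigenvalues $f(\theta_l)$. Then $Tx=C_fx$ whenever $x_0=x_{n-1}=0$.

The preconditioner of [3] has eigenvalues $f(\theta_l)+(2/n)\cos\theta_l$. These are at least $2f(\theta_l)$ when $\theta_l$ is within $n^{-1/2}$ of $0$ modulo $2\pi$. There are at least $\sqrt n/\pi-1$ such points. By the minimax principle, that preconditioner leaves at least $\sqrt n/\pi-3$ eigenvalues in $(0,1/4]$.

On the other hand, replacing the zero eigenvalue of $C_f$ by 1 gives a circulant that agrees with $T$ on a subspace of codimension 3. Hence $\nu_*(\epsilon)\le6$ for every $\epsilon$. For large $n$, Theorem 1(b) with $\epsilon=6n^{-1/3}$ shows that, with probability at least $1-n^{-2}$, all but 306 eigenvalues for $\hat C$ lie within $108n^{-1/3}$ of 1.

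**Example 2:** Let $T=C_0+R$ be nonsingular, where $C_0$ is any nonsingular circulant and

$$R_{ij}=\sum_{l=1}^s\gamma_lz_l^{\,i-j},\qquad z_l\ne0.$$

No generating function is involved, and the amplitudes $\gamma_l$ may be arbitrarily large. Since $T$ and $C_0$ agree on the kernel of $R$, we have $\nu_*(\epsilon)\le2s$. By Theorem 1(a), with probability at least $1-n^{-2}$, Algorithm 1 leaves at most $102s$ eigenvalues farther than $18/n$ from 1. It is given neither $C_0$ nor $s$.

Sections 2 and 3 use only that $A=T^*T$ is positive definite, that it can be applied quickly, and that $Z_nA-AZ_n$ has a known factorization of small rank. Theorem 1 therefore holds equally for a Hermitian positive definite Toeplitz matrix $A$, preconditioned directly by a positive definite circulant. This is the setting of [21].

We close with the limits of the result. The construction is randomized, whereas that of [3] is deterministic. We have not optimized the constants, and $n_0$ is far beyond practical sizes, so the saving of Algorithm 2 over Algorithm 1 is asymptotic. We give no rounding error analysis or numerical tests. Finally, (3) compares outlier counts. It does not assert that the number of iterations is within a constant factor of that of the best circulant, since the smallest outliers of the two preconditioned matrices may differ in size.

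## References

[1] A. Albert, *The Matrices of Factor Analysis*, Proc. Nat. Acad. Sci. USA, V30 (1944), pp. 90–95.

[2] R. Bitmead and B. Anderson, *Asymptotically Fast Solution of Toeplitz and Related Systems of Linear Equations*, Linear Algebra Appl., V34 (1980), pp. 103–116.

[3] R. Chan, J. Nagy and R. Plemmons, *Circulant Preconditioned Toeplitz Least Squares Iterations*, SIAM J. Matrix Anal. Appl., V15 (1994), pp. 80–97.

[4] R. Chan, J. Nagy and R. Plemmons, *Displacement Preconditioner for Toeplitz Least Squares Iterations*, Electron. Trans. Numer. Anal., V2 (1994), pp. 44–56.

[5] R. Chan, D. Potts and G. Steidl, *Preconditioners for Non-Hermitian Toeplitz Systems*, Numer. Linear Algebra Appl., V8 (2001), pp. 83–98.

[6] R. Chan and G. Strang, *Toeplitz Equations by Conjugate Gradients with Circulant Preconditioner*, SIAM J. Sci. Statist. Comput., V10 (1989), pp. 104–119.

[7] R. Chan, A. Yip and M. Ng, *The Best Circulant Preconditioners for Hermitian Toeplitz Systems*, SIAM J. Numer. Anal., V38 (2000), pp. 876–896.

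[8] T. Chan, *An Optimal Circulant Preconditioner for Toeplitz Systems*, SIAM J. Sci. Statist. Comput., V9 (1988), pp. 766–771.

[9] A. Cicone, S. Serra-Capizzano, G. Tento and H. Zhou, *Angles, Orthogonality, and Pythagorean Theorem in Banach Spaces with Two Related Applications*, arXiv:2605.00009 (2026).

[10] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, *Uniform Sampling for Matrix Approximation*, Proc. Innovations in Theoretical Computer Science, 2015, pp. 181–190.

[11] A. Gerasoulis, M. Grigoriadis and L. Sun, *A Fast Algorithm for Trummer's Problem*, SIAM J. Sci. Statist. Comput., V8 (1987), pp. s135–s138.

[12] I. Gohberg, T. Kailath and V. Olshevsky, *Fast Gaussian Elimination with Partial Pivoting for Matrices with Displacement Structure*, Math. Comp., V64 (1995), pp. 1557–1576.

[13] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian, *Structured Semidefinite Programming for Recovering Structured Preconditioners*, Advances in Neural Information Processing Systems, V36 (2023).

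[14] J. Kelner, F. Koehler, R. Meka and D. Rohatgi, *Lasso with Latents: Efficient Estimation, Covariate Rescaling, and Computational-Statistical Gaps*, Proc. Conference on Learning Theory, 2024.

[15] A. Madansky, *Instrumental Variables in Factor Analysis*, Psychometrika, V29 (1964), pp. 105–113.

[16] M. Morf, *Doubling Algorithms for Toeplitz and Related Equations*, Proc. IEEE ICASSP, 1980, pp. 954–959.

[17] I. Oseledets and E. Tyrtyshnikov, *A Unifying Approach to the Construction of Circulant Preconditioners*, Linear Algebra Appl., V418 (2006), pp. 435–449.

[18] F. Poloni, *A Note on the O(n)-Storage Implementation of the GKO Algorithm and Its Adaptation to Trummer-like Matrices*, Numer. Algorithms, V55 (2010), pp. 115–139.

[19] D. Potts and G. Steidl, *Preconditioners for Ill-Conditioned Toeplitz Matrices*, BIT, V39 (1999), pp. 513–533.

[20] J. Saunderson, V. Chandrasekaran, P. Parrilo and A. Willsky, *Diagonal and Low-Rank Matrix Decompositions, Correlation Matrices, and Ellipsoid Fitting*, SIAM J. Matrix Anal. Appl., V33 (2012), pp. 1395–1416.

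[21] G. Strang, *A Proposal for Toeplitz Matrix Calculations*, Stud. Appl. Math., V74 (1986), pp. 171–176.

[22] F. Tudisco, C. Di Fiore and E. Tyrtyshnikov, *Optimal Rank Matrix Algebras Preconditioners*, Linear Algebra Appl., V438 (2013), pp. 405–427.

[23] E. Tyrtyshnikov, *Optimal and Superoptimal Circulant Preconditioners*, SIAM J. Matrix Anal. Appl., V13 (1992), pp. 459–473.

[24] M. Yeung and R. Chan, *Circulant Preconditioners for Toeplitz Matrices with Piecewise Continuous Generating Functions*, Math. Comp., V61 (1993), pp. 701–718.
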